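# Nonparametric Identification of Production Functions without Spectral Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Utamaru (2026) states that three conditionally independent input demands identify the distribution of productivity, and identify the production function up to a shift depending on capital and labor. The proof appeals to the spectral argument of Hu and Schennach (2008). I show that the statement is false under its listed assumptions, and I give a half-page proof of a repaired statement. The counterexample consists of two models with bounded positive densities and injective operators that generate the same data but have productivity variances $1/3\pm\pi/32$. Both also satisfy the assumptions of Hu and Schennach. The repair is one condition on the observed distribution, strictly weaker than a boundedness property that the spectral argument needs but does not assume. Under this condition, identification follows from iterated expectations and the Stone–Weierstrass theorem.

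## 1 Introduction

Measured markups and productivity depend on separating a firm's technology from its unobserved efficiency. Utamaru (2026, hereafter U26) proposes to do so within one cross-section, by treating materials, electricity and water as three noisy signals of productivity. The main result of U26 has two parts. Its Theorem 1 identifies the joint distribution of productivity and inputs. Its Theorem 2 deduces that the only remaining ambiguity is a location shift $\Delta(k,l)$. The question here is how little machinery this result requires.

U26 obtains the result from Hu and Schennach (2008, hereafter HS08). That proof inverts one integral operator, composes the inverse with another, and invokes uniqueness of the spectral decomposition of the product (Dunford and Schwartz 1971, Theorem XV.4.5). It then normalizes the eigenfunctions, separates repeated eigenvalues and relabels the spectrum. The uniqueness theorem concerns bounded operators. Injectivity does not make the product bounded, and it is unbounded even for linear demands with Gaussian variables (Remark 1).

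This gap cannot be filled. **Theorems 1 and 2 of U26 are false as stated, so I do not prove them at their stated strength.** I prove them with an added hypothesis on the observed distribution, Assumption B. For Theorem 2, I use the production classes and the normalization in the appendices of U26. Table 1 compares the arguments.

**Table 1: Comparison of identification arguments**

| | Main tool | Needed beyond injectivity | Covers Gaussian linear model |
|---|---|---|---|
| This paper | Iterated expectations | Assumption B | Yes |
| HS08, U26 | Theory of spectral operators | Boundedness (implies Assumption B) | No |
| Hu (2008) | Matrix diagonalization | Finite support (implies Assumption B) | No |

The paper has three results. First, it gives a short proof of identification that inverts and diagonalizes nothing (Theorems 1 and 2). Second, it shows that Assumption B holds whenever the operators of HS08 are bounded, and also in linear and nonlinear demand systems described by primitive conditions (Proposition 1). Third, it shows by an explicit example that Assumption B cannot simply be dropped (Theorem 3).

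**Related literature.** The closest work is HS08. Step 1 of my proof is an adjoint form of their operator identity, and the labeling device is theirs. Their theorem remains the basis of recent results for continuous latent variables (Deaner 2023; Guo, Ghassami, Shpitser and Ogburn 2026), and I know of no earlier counterexample to it. The finite case goes back to Kruskal (1977); see also Hu (2008) and Allman, Matias and Rhodes (2009). The use of characteristic functions in the linear case goes back to Kotlarski (1967).

Bridge functions, and the use of completeness to transfer a bridge equation from observables to the latent variable, are due to Miao, Geng and Tchetgen Tchetgen (2018). Guo, Ogburn and Shpitser (2025) compare that method with HS08 and note that it does not in general recover the latent distribution. I recover it by iterating the bridge. The idea of multiplying observable operators instead of diagonalizing them is familiar from hidden Markov models (Hsu, Kakade and Zhang 2012). Newman (2026) treats identically distributed measurements, where second moments supply an isometry between competing latent spaces. The zero-counting step in the counterexample is classical (Levinson 1940).

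Section 2 sets out the model and the results, and Section 3 concludes. The appendices contain all proofs, with the main one in Appendix A.2.

## 2 Model and Identification

I first identify the densities at fixed values of the state variables (Theorem 1). I then describe all observationally equivalent structures (Theorem 2), and finally show that both results fail without the added assumption (Theorem 3). Theorems 1–2 and Assumptions 1–2 and A.1–A.3 are numbered as in U26.

### 2.1 Model Setup

Log output is
$$y=f(k,l,m,e,w,\omega)+\varepsilon,$$
where $k$ and $l$ are capital and labor, $m,e,w$ are materials, electricity and water, and $\omega\in\mathbb R$ is unobserved productivity. With observed state variables $x=(k,l,z)$ and unobserved shocks $\tau,\nu,\eta$, the demands are
$$m=g_m(x,\omega,\tau),\qquad e=g_e(x,\omega,\nu),\qquad w=g_w(x,\omega,\eta).$$

A *structure* $(f,\omega)$ is a production function together with a joint law of $(x,\omega,m,e,w)$. It *generates* a law of the observables if some $\varepsilon$ allowed by the assumptions produces that law. Densities are taken with respect to fixed $\sigma$-finite measures, so discrete variables are allowed.

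Unless state variables are displayed, all laws are conditional on a fixed $x$, and assumptions are imposed for almost every $x$. All functions are Borel, and $P_e$ denotes the law of $e$.

### 2.2 Assumptions for Identification

**Assumption 1 (Additive Error).** $y$ and $\varepsilon$ are integrable, and $\mathbb E[\varepsilon\mid k,l,m,e,w,\omega]=0$.

**Assumption 2 (Conditional Independence).** Given $(\omega,x)$, the shocks $\tau,\nu,\eta$ are mutually independent, and hence so are $m,e,w$.

Appendix A.1 states the three regularity conditions of U26. They say that $e$ and $w$ each carry injective information about $\omega$ (A.1), that distinct values of $\omega$ give distinct laws of $w$ (A.2), and that a known functional of $f_{m\mid\omega}$ equals $\omega$ (A.3).

The added assumption needs two definitions. A countable family $\mathcal A$ of bounded functions is *determining* if a probability density for $m$ is determined by its integrals against the members of $\mathcal A$. For $\alpha\in\mathcal A$ and bounded $\varphi$, a *bridge* is a bounded function $\psi$ such that
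$$\mathbb E[\alpha(m)\varphi(e)\mid w]=\mathbb E[\psi(e)\mid w].\tag{1}$$
Let $D_\alpha$ be the linear space of those $\varphi$ that have a bridge.

**Assumption B (Bridges).** For some determining family $\mathcal A$ and every $\alpha\in\mathcal A$, the space $D_\alpha$ is dense in $L^1(P_e)$.

*Role and content.* A bridge replaces a statistic of materials and electricity by a statistic of electricity alone. Materials are then free to be used again. Equation (1) involves only observables, so Assumption B places no new restriction on competing structures.

### 2.3 Interpretation and Scope of the Bridge Assumption

For bounded $\xi$, define two elements of $L^1(P_e)$:
$$L\xi=\mathbb E[\xi(w)\mid e],\qquad L_\alpha\xi=\mathbb E[\alpha(m)\xi(w)\mid e].$$
The correspondence $T_\alpha:L\xi\mapsto L_\alpha\xi$ is *bounded* if $\|L_\alpha\xi\|\le C\|L\xi\|$ for all $\xi$. It is *closable* if $L\xi_n\to0$ and $L_\alpha\xi_n\to v$ imply $v=0$. Boundedness implies closability.

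For continuous $m$, HS08 use one operator for each value $m_0$. Up to multiplication by marginal densities, it is
$$T_{m_0}:L\xi\mapsto L_{m_0}\xi=f_{m\mid e}(m_0\mid e)\,\mathbb E[\xi(w)\mid m=m_0,e].$$

**Proposition 1 (Sufficient Conditions).** *Suppose the data come from a structure satisfying Assumption 2. Assumption B holds in each of the following cases.*

*(a) $T_\alpha$ is closable for every $\alpha$ in a determining family. This holds in particular if $T_{m_0}$ is bounded for almost every $m_0$.*

*(b) $\omega$ has finite support and Assumption A.1 holds.*

*(c) $m=\gamma\omega+\tau$ and $e=\delta\omega+\nu$, where $\delta\ne0$, the shocks $\tau,\nu$ are independent of $\omega$, and the characteristic function $\chi_\nu$ has no zeros.*

*(d) $m=g_m(\omega)+\tau$ and $e=g_e(\omega)+\nu$, where $g_m$ is smooth, $g_e$ is a smooth diffeomorphism of $\mathbb R$, the shocks $\tau,\nu$ are independent of $\omega$, and $1/|\chi_\nu|$ is bounded by a polynomial.*

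Appendix A.3 gives the proof. Case (c) covers the linear demand system of U26 when the shocks are independent and, for example, Gaussian. Case (d) covers nonlinear demands with, for example, a Laplace shock to electricity.

**Remark 1 (Unboundedness in the Gaussian Model).** Let all three demands be linear with nonzero loadings, and let $\omega,\tau,\nu,\eta$ be independent nondegenerate Gaussians. For $\xi_n(w)=\exp(inw)$,
$$\frac{\|L_{m_0}\xi_n\|}{\|L\xi_n\|}=f_m(m_0)\exp\Big(\tfrac{n^2}{2}\big[\operatorname{Var}(w\mid e)-\operatorname{Var}(w\mid m,e)\big]\Big)\longrightarrow\infty .$$
Thus no $T_{m_0}$ is bounded, although Assumption B holds by case (c).

### 2.4 Identification of the Production Function

#### 2.4.1 Identification at Fixed State Variables

**Theorem 1 (Identification of Densities).** *Suppose the observed law satisfies Assumption B. All structures that generate it and satisfy Assumptions 2, A.1 and A.3 have the same joint law of $(\omega,m,e,w)$ given $x$. Moreover, $f_{m,e\mid x,w}$ identifies $f_{m\mid\omega,x}$, $f_{e\mid\omega,x}$ and $f_{\omega\mid x,w}$.*

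Appendix A.2 contains the proof, which rests on one observation. Write $a_\alpha(\omega)=\mathbb E[\alpha(m)\mid\omega]$. A bridge satisfies
$$\mathbb E[u(\omega)a_\alpha(\omega)\varphi(e)]=\mathbb E[u(\omega)\psi(e)]$$
for every bounded $u$. So if the moments of $u(\omega)$ against functions of $e$ are identified, then so are those of $u(\omega)a_\alpha(\omega)$. Starting from $u=1$ gives all polynomials in the $a_\alpha$, and these determine the law of $(\omega,e)$.

#### 2.4.2 Observational Equivalence

Appendix D of U26 lets the reference point of the labeling vary with $(k,l)$. Assumption A.3′ below records that convention. Appendix C of U26 recovers $f$ in the following classes, where I take monotone to mean increasing.

- **(H)** $f=g(k,l,m,e,w)+\omega$.
- **(N)** $f$ is nondecreasing in $\omega$, and $\varepsilon$ is independent of $(k,l,m,e,w,\omega)$ with a known law whose characteristic function has no zeros. This includes $\varepsilon=0$.

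Some such restriction is needed. Under Assumption 1 alone, the function $\mathbb E[y\mid k,l,m,e,w]$, which ignores productivity, always fits the data.

**Theorem 2 (Observational Equivalence).** *Let $(f,\omega)$ and $(\tilde f,\tilde\omega)$ satisfy Assumptions 1, 2, A.1 and A.3′, with both in class (H) or both in class (N). Suppose the first generates a law satisfying Assumption B. The second generates the same law if and only if, for some continuous $\Delta$,*
$$(x,m,e,w,\tilde\omega)\overset{d}{=}(x,m,e,w,\omega+\Delta(k,l))$$
*and*
$$\tilde f(k,l,m,e,w,\omega+\Delta(k,l))=f(k,l,m,e,w,\omega)\quad\text{almost surely.}$$

The proof is in Appendix B.

#### 2.4.3 Limits of Identification

**Theorem 3 (Injectivity Is Not Sufficient).** *There are two structures in class (H), with $(\omega,m,e,w)$ independent of $x$, that have the following properties.*

*(i) The joint density of $(\omega,m,e,w)$ is continuous and positive on $[-1,1]\times[-6,6]^3$ and zero elsewhere.*

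*(ii) Assumptions 1, 2 and A.1–A.3 hold, with $\mathbb E[m\mid\omega]=\omega$. For each $h\in\{m,e,w\}$, distinct values of $\omega$ give distinct densities $f_{h\mid\omega}$. The operators with kernels $f_{h\mid\omega}$ and $f_{\omega\mid h}$ are injective on $L^1$, whichever argument is integrated.*

*(iii) They generate the same law of $(y,x,m,e,w)$.*

*(iv) The variance of $\omega$ is $1/3+\pi/32$ in one and $1/3-\pi/32$ in the other. Their production functions differ by a nonconstant function of $(m,e,w)$.*

A shift $\Delta(k,l)$ cannot change a variance conditional on $(k,l)$, so Theorem 3 contradicts both Theorem 1 and Theorem 2 of U26.

It also contradicts Theorem 1 of HS08. In their notation, take $(y,x,z,x^*)=(e,m,w,\omega)$. Their five assumptions are bounded densities, conditional independence, injectivity of $L_{x\mid x^*}$ and $L_{z\mid x}$, distinct densities $f_{y\mid x^*}$, and a known functional sending $f_{x\mid x^*}$ to $x^*$. All follow from (i) and (ii), since $L_{z\mid x}=L_{z\mid x^*}L_{x^*\mid x}$.

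The construction, in Appendix C, places the two structures on the upper and lower halves of a circle. Each input depends on the angle through its own blocks of Fourier frequencies. The blocks are long enough to give injectivity on either half. They are also so far apart that the product of the three densities has no component at the frequencies distinguishing the two structures.

## 3 Conclusion

Three conditionally independent inputs and injective operators do not by themselves identify a continuous productivity distribution. They do when enough bridge equations can be solved, and the proof then needs no spectral theory. The counterexample has nonlinear demands and says nothing against the linear GMM estimator of U26.

Two questions remain. I have not shown that Assumption B is necessary for a given observed law to be identified. Nor have I determined whether identification holds for arbitrary nonlinear demands with Gaussian shocks.

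# Appendix

## A Identification Details

### A.1 Regularity Conditions

**Assumption A.1 (Injectivity).** For bounded $u$, each of the equations $\mathbb E[u(\omega)\mid e]=0$ and $\mathbb E[u(\omega)\mid w]=0$ implies $u(\omega)=0$ almost surely.

*Role.* U26 assumes that the operators with kernels $f_{e\mid\omega}$ and $f_{\omega\mid w}$ are injective. In line with the explanation given there, I let both act on functions of $\omega$. Applying them to $uf_\omega$ and to $u$, respectively, gives the form above. The counterexample does not depend on this reading.

**Assumption A.2 (Distinct Eigenvalues).** Distinct values of $\omega$ give distinct densities $f_{w\mid\omega}$.

*Role.* The proofs of Theorems 1 and 2 do not use this condition.

**Assumption A.3 (Labeling).** There is a functional $M$, common to all structures, such that $M[f_{m\mid\omega}(\cdot\mid\omega)]=\omega$ for all $\omega$ in a Borel set $\Omega$ of probability one.

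**Assumption A.3′ (Labeling with a Moving Reference Point).** Assumption A.3 holds with right-hand side $\omega+c(k,l)$, where $c$ is a continuous function that may depend on the structure.

*Role.* Continuity of $c$ is used only to make $\Delta$ continuous. If $c$ is merely Borel, Theorem 2 holds with a Borel $\Delta$.

### A.2 Proof of Theorem 1

Take two structures with the same law of $(m,e,w)$, and mark objects of the second with a tilde. For bounded functions $u,\tilde u$, write $u\sim\tilde u$ if
$$\mathbb E[u(\omega)\varphi(e)]=\tilde{\mathbb E}[\tilde u(\omega)\varphi(e)]\quad\text{for all bounded }\varphi .$$
This relation is linear, and $1\sim1$. For $\alpha\in\mathcal A$, let $a_\alpha(\omega)$ be the integral of $\alpha$ against $f_{m\mid\omega}(\cdot\mid\omega)$.

**Step 1: if $u\sim\tilde u$, then $ua_\alpha\sim\tilde u\tilde a_\alpha$.** Let $\varphi\in D_\alpha$ have bridge $\psi$, and put
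$$b(\omega)=\mathbb E[\alpha(m)\varphi(e)-\psi(e)\mid\omega].$$
Since $(m,e)$ is independent of $w$ given $\omega$, equation (1) says that $\mathbb E[b(\omega)\mid w]=0$. Hence $b(\omega)=0$ by Assumption A.1. Since $m$ and $e$ are independent given $\omega$,
$$\mathbb E[u(\omega)a_\alpha(\omega)\varphi(e)]=\mathbb E[u(\omega)\alpha(m)\varphi(e)]=\mathbb E[u(\omega)\psi(e)].$$
Equation (1) concerns only observables, so the same $\psi$ gives
$$\tilde{\mathbb E}[\tilde u(\omega)\tilde a_\alpha(\omega)\varphi(e)]=\tilde{\mathbb E}[\tilde u(\omega)\psi(e)].$$
The right-hand sides agree because $u\sim\tilde u$. Thus the left-hand sides agree for $\varphi\in D_\alpha$. Both are continuous in $\varphi\in L^1(P_e)$, so by Assumption B they agree for all $\varphi$.

**Step 2: the law of $(\omega,e)$ is the same in both structures.** The vectors $a=(a_\alpha)_{\alpha\in\mathcal A}$ and $\tilde a$ take values in the compact metrizable space $K=\prod_\alpha[-\sup|\alpha|,\sup|\alpha|]$. By Step 1 and induction, $p(a)\sim p(\tilde a)$ for every polynomial $p$ in finitely many coordinates. These polynomials are uniformly dense in $C(K)$ by the Stone–Weierstrass theorem. Hence $(a(\omega),e)$ in the first structure has the same law as $(\tilde a(\omega),e)$ in the second.

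The vector $a(\omega)$ determines the density $f_{m\mid\omega}(\cdot\mid\omega)$, and $M$ sends that density to $\omega$. The same rule recovers $\omega$ from $\tilde a(\omega)$. Thus $a$ and $\tilde a$ are injective on $\Omega$ and $\tilde\Omega$, and their inverses agree wherever both are defined.

An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (Kechris 1995, Corollary 15.2). So a single Borel map extends both inverses. Applying it to the first coordinate proves the claim.

**Step 3: the full law is the same.** For bounded $\xi$, put $r(\omega)=\mathbb E[\xi(m,w)\mid\omega]$ and define $\tilde r$ likewise. For every bounded $\varphi$, Assumption 2, equality of the observed laws and Step 2 give
$$\mathbb E[r(\omega)\varphi(e)]=\mathbb E[\xi(m,w)\varphi(e)]=\tilde{\mathbb E}[\tilde r(\omega)\varphi(e)]=\mathbb E[\tilde r(\omega)\varphi(e)].$$
Hence $r(\omega)=\tilde r(\omega)$ almost surely by Assumption A.1. It follows that
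$$\mathbb E[u(\omega)\varphi(e)\xi(m,w)]=\mathbb E[u(\omega)\varphi(e)r(\omega)]$$
takes the same value in both structures for all bounded $u,\varphi,\xi$. The joint laws therefore coincide.

Finally, suppose the structures share only $f_{m,e\mid w}$, on a common set $\{f_w>0\}=\{\tilde f_w>0\}$. Replace $\tilde f_w$ by $f_w$, keeping $\tilde f_{m\mid\omega}$, $\tilde f_{e\mid\omega}$ and $\tilde f_{\omega\mid w}$. This preserves the only properties of the second structure used above: conditional independence, labeling, and injectivity for $w$. So the three densities agree almost everywhere. ∎

### A.3 Proof of Proposition 1

**(a)** Let $\mathcal G$ be the closure of $\{(L\xi,L_\alpha\xi):\xi\text{ bounded}\}$ in $L^1(P_e)\times L^1(P_e)$. A pair $(-\psi,\varphi)$ of bounded functions annihilates $\mathcal G$ exactly when (1) holds.

Suppose a bounded $v$ satisfies $\mathbb E[v(e)\varphi(e)]=0$ for all $\varphi\in D_\alpha$. Every continuous linear functional vanishing on $\mathcal G$ then vanishes at $(0,v)$, so $(0,v)\in\mathcal G$ by the Hahn–Banach theorem. Closability gives $v=0$. By Hahn–Banach again, $D_\alpha$ is dense.

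Now suppose almost every $T_{m_0}$ is bounded. Its norm is measurable in $m_0$, being a supremum over a countable $L^1(P_w)$-dense set of bounded $\xi$. Let $\alpha$ range over the indicators of the sets
$$\{m_0\in(q,q']:\|T_{m_0}\|\le n\},\qquad q<q'\text{ rational},\ n\in\mathbb N.$$
This family is determining. Since $L_\alpha\xi=\int\alpha(m_0)L_{m_0}\xi\,dm_0$, we have $\|T_\alpha\|\le n(q'-q)$.

In the remaining cases it suffices to solve
$$a_\alpha(\omega)\,\mathbb E[\varphi(e)\mid\omega]=\mathbb E[\psi(e)\mid\omega],\tag{2}$$
because conditioning (2) on $w$ gives (1).

**(b)** The map $\psi\mapsto\mathbb E[\psi(e)\mid\omega]$ takes values in a finite-dimensional space, and its adjoint is injective by Assumption A.1. It is therefore onto, and (2) is always solvable.

**(c)** Take $\mathcal A=\{\cos(sm),\sin(sm):s\in\mathbb Q\}$. For $\alpha(m)=\exp(ism)$ and $\varphi(e)=\exp(ite)$, equation (2) is solved by
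$$\psi(e)=\frac{\chi_\tau(s)\chi_\nu(t)}{\chi_\nu(t')}\exp(it'e),\qquad t'=t+s\gamma/\delta .$$
Taking linear combinations and real parts shows that $D_\alpha$ contains $\cos(te)$ and $\sin(te)$ for all real $t$ and all $\alpha\in\mathcal A$. Their span is dense in $L^1(P_e)$ by uniqueness of Fourier transforms.

**(d)** Reparametrize $\omega$ so that $g_e$ is the identity, and use the same $\mathcal A$. Each $a_\alpha$ is smooth. For real $u\in C_c^\infty(\mathbb R)$, write $u(\omega)=\int\exp(it\omega)\hat u(t)\,dt$ and set
$$\varphi_u(e)=\int\exp(ite)\,\frac{\hat u(t)}{\chi_\nu(t)}\,dt .$$
This function is real and bounded, and $\mathbb E[\varphi_u(e)\mid\omega]=u(\omega)$. Hence $\psi=\varphi_{a_\alpha u}$ solves (2) for $\varphi=\varphi_u$.

Suppose a bounded $v$ satisfies $\mathbb E[v(e)\varphi_u(e)]=0$ for all $u$. The continuous, polynomially bounded function $\rho(t)=\mathbb E[v(e)\exp(ite)]/\chi_\nu(t)$ then integrates to zero against every $\hat u$. These $\hat u$ span a dense subspace of the Schwartz space, so $\rho=0$ and $v=0$. Thus $D_\alpha$ is dense. ∎

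## B Proof of Theorem 2

Write $s=(k,l,m,e,w)$.

*Sufficiency.* Realize the second structure as $\tilde\omega=\omega+\Delta(k,l)$ and keep the same $\varepsilon$. The pairs $(s,\omega)$ and $(s,\tilde\omega)$ generate the same $\sigma$-field, so $\varepsilon$ still satisfies the assumptions. The observables are unchanged.

*Necessity.* The variables $\omega+c(k,l)$ and $\tilde\omega+\tilde c(k,l)$ satisfy Assumptions 2, A.1 and A.3. Theorem 1, applied at almost every $x$, gives the first assertion with the continuous function $\Delta=c-\tilde c$.

Put $f^*(s,\omega)=\tilde f(s,\omega+\Delta(k,l))$. Both $f$ and $f^*$ now generate the law of $(y,s)$ from the same law of $(s,\omega)$. It remains to show that $f^*=f$ almost surely.

In class (H), $f^*-f$ is a function of $s$ alone. By Assumption 1 its conditional mean given $s$ is $\mathbb E[y\mid s]-\mathbb E[y\mid s]=0$, so it vanishes.

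In class (N), divide the conditional characteristic function of $y$ given $s$ by that of $\varepsilon$. This shows that $f(s,\omega)$ and $f^*(s,\omega)$ have the same law given $s$. For each rational $q$, the sets $\{\omega:f(s,\omega)\le q\}$ and $\{\omega:f^*(s,\omega)\le q\}$ are nested, by monotonicity, and have equal conditional probability. They therefore differ by a null set, and $f^*=f$ almost surely. ∎

## C Proof of Theorem 3

### C.1 Frequency Blocks

Let $N_1=10$, $N_{j+1}=N_j^3$ and $I_j=\{n\in\mathbb Z:N_j\le|n|\le N_j^2\}$. Assign the blocks to the inputs in rotation:
$$S_m=\{0,\pm1\}\cup I_1\cup I_4\cup\cdots,\qquad S_e=\{0\}\cup I_2\cup I_5\cup\cdots,\qquad S_w=\{0\}\cup I_3\cup I_6\cup\cdots.$$

**Lemma C.1.** *(a) If $n_h\in S_h$ for $h=m,e,w$ and at least one $n_h$ lies in a block, then $|n_m+n_e+n_w|\ge10$.*

*(b) If $G\in L^1[0,\pi]$ and $\int_0^\pi G(\theta)\exp(in\theta)\,d\theta=0$ for all $n$ in infinitely many blocks, then $G=0$.*

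*Proof.* (a) Let $I_j$ be the highest block that occurs. It contains exactly one of the three numbers. If $j=1$, then $n_e=n_w=0$ and $|n_m|\ge10$. If $j>1$, the sum has absolute value at least $N_{j-1}^3-2N_{j-1}^2\ge10$.

(b) The entire function
$$F(\zeta)=\int_0^\pi G(\theta)\exp\big(i\zeta(\theta-\pi/2)\big)\,d\theta$$
satisfies $|F(\zeta)|\le\|G\|_1\exp(\pi|\operatorname{Im}\zeta|/2)$. Suppose $F\not\equiv0$. Let $C_0\zeta^d$ be its lowest Taylor term at the origin, and let $\zeta_i$ be its nonzero zeros. The mean of $|\sin t|$ is $2/\pi$, so for $R\ge1$ Jensen's formula gives
$$\sum_{|\zeta_i|\le R}\log\frac R{|\zeta_i|}=\frac1{2\pi}\int_0^{2\pi}\log|F(R\exp(it))|\,dt-\log|C_0R^d|\le R+C,$$
with $C$ independent of $R$.

Take $N=N_j$ and $R=N^2$ for a block $I_j$ on which $F$ vanishes. The left-hand side is at least
$$2\sum_{n=N}^{R}\log\frac Rn\ge2\int_N^R\log\frac Rt\,dt=2(N^2-N-N\log N).$$
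This exceeds $N^2+C$ for large $N$, a contradiction. Hence $F\equiv0$, and $G=0$ by uniqueness of Fourier transforms. ∎

### C.2 The Two Structures

For each input $h$, list the functions $\cos n\theta$ and $\sin n\theta$ with $0<n\in S_h$ as $t_{h,1},t_{h,2},\dots$. For $h=m$, **omit $\sin\theta$** and take $t_{m,1}=\cos\theta$. Let $n_{h,j}$ be the frequency of $t_{h,j}$.

Let $P_j$ be the Legendre polynomials. They are orthogonal and bounded by one on $[-1,1]$, with $P_0=1$ and $P_1(v)=v$. Define
$$p_h(v\mid\theta)=\frac1{12}\Big[1+\sum_{j\ge1}2^{-n_{h,j}}P_j(v/6)\,t_{h,j}(\theta)\Big],\qquad |v|\le6 .$$
The sum is at most $1/2+2\sum_{n\ge10}2^{-n}<2/3$ in absolute value. So $p_h$ is jointly continuous, positive, and a probability density in $v$. By orthogonality,
$$\int_{-6}^6v\,p_m(v\mid\theta)\,dv=\frac{\cos\theta}{144}\int_{-6}^6v^2\,dv=\cos\theta.\tag{3}$$

For $\omega\in[-1,1]$, put $\theta=\arccos\omega\in[0,\pi]$. Define the structures $+$ and $-$ by
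$$f^\pm_\omega(\omega)=\tfrac12\big(1\pm\tfrac12\sin3\theta\big),\qquad f^\pm_{h\mid\omega}(v\mid\omega)=p_h(v\mid\pm\theta).$$
Each $f_\omega^\pm$ integrates to one because $\int_0^\pi\sin3\theta\sin\theta\,d\theta=0$. Let $\tau,\nu,\eta$ be uniform on $[0,1]$, with $x,\omega,\tau,\nu,\eta$ mutually independent, and let $g_h$ be the quantile function of $f^\pm_{h\mid\omega}$. Property (i) and Assumption 2 hold. By (3), Assumption A.3 holds with $M$ the mean.

### C.3 Injectivity and Distinctness

Suppose $u\in L^1[-1,1]$ and $\int u(\omega)f^\pm_{h\mid\omega}(v\mid\omega)\,d\omega=0$ for almost every $v$. Integrating against $P_j(v/6)$ shows that $G(\theta)=u(\cos\theta)\sin\theta$ is orthogonal on $[0,\pi]$ to every $t_{h,j}$. The sign of $\theta$ does not matter, since each $t_{h,j}$ is even or odd. Lemma C.1(b) gives $u=0$.

Suppose instead that $u\in L^1[-6,6]$ and $\int u(v)p_h(v\mid\theta)\,dv=0$ for almost every $\theta$ in a half circle. This function of $\theta$ has exponentially decaying Fourier coefficients, so it is real analytic and vanishes identically. All its coefficients are then zero. Thus $u$ is orthogonal to every polynomial, and $u=0$.

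By Bayes' rule, $f_{\omega\mid h}$ differs from $f_{h\mid\omega}$ by marginal densities that are bounded above and away from zero. Both conclusions therefore hold for $f_{\omega\mid h}$ too, and Assumption A.1 follows.

Finally, $p_h(\cdot\mid\theta)$ determines $\exp(in\theta)$ for two consecutive integers $n$, and hence determines $\cos\theta$. This gives distinctness for each input, including Assumption A.2.

### C.4 Equality of the Input Distributions

Fix $(m,e,w)$ and put
$$p(\theta)=p_m(m\mid\theta)\,p_e(e\mid\theta)\,p_w(w\mid\theta),$$
$$\sigma(\theta)=\big(1+\tfrac12\sin3\theta\big)\sin\theta=\sin\theta+\tfrac14\cos2\theta-\tfrac14\cos4\theta .$$
Substitute $\omega=\cos\theta$ in both structures, and then $\theta\mapsto-\theta$ in the second. The result is
$$f^+_{m,e,w}=\frac12\int_0^\pi p\,\sigma\,d\theta,\qquad f^-_{m,e,w}=-\frac12\int_{-\pi}^0p\,\sigma\,d\theta .$$
Multiplying the three absolutely convergent Fourier series and using Lemma C.1(a) gives
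$$p(\theta)=12^{-3}\Big(1+\frac m{12}\cos\theta\Big)+\text{terms with frequencies }|n|\ge10.\tag{4}$$
Every term in (4) is orthogonal to $\sigma$ on $[-\pi,\pi]$. Therefore
$$f^+_{m,e,w}-f^-_{m,e,w}=\frac12\int_{-\pi}^\pi p\,\sigma\,d\theta=0 .$$

The productivity distributions nevertheless differ. Both have mean zero, and
$$\mathbb E^\pm[\omega^2]=\frac13\pm\frac14\int_0^\pi\cos^2\theta\,\sin3\theta\,\sin\theta\,d\theta=\frac13\pm\frac\pi{32}.$$

### C.5 Output

Put $g^\pm(m,e,w)=-\mathbb E^\pm[\omega\mid m,e,w]$ and $r=g^\pm(m,e,w)+\omega$, so that $|r|\le2$. Given $(x,\omega,m,e,w)$, draw $y$ from the density
$$\frac1{24}\Big(1+\frac{ry}{48}\Big),\qquad|y|\le12.$$
This density is positive and has mean $r$. Thus Assumption 1 holds with the production function $g^\pm+\omega$, which completes (ii).

Since $\mathbb E^\pm[r\mid x,m,e,w]=0$, output is uniform and independent of $(x,m,e,w)$ in both structures. Together with Section C.4, this proves (iii).

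Lastly, $\sigma(\theta)\cos\theta$ has frequencies of absolute value at most five, so (4) gives
$$(g^--g^+)\,f_{m,e,w}=\frac12\int_{-\pi}^\pi p(\theta)\,\sigma(\theta)\cos\theta\,d\theta=\frac{\pi m}{16\cdot12^4}.$$
Hence $g^--g^+$ has the sign of $m$ and is not constant, which completes (iv). ∎
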